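# A Short Proof of Convergence for Federated Decoupled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Decoupled Learning (FDL) lets clients with different hardware train different pieces of one neural network. Its convergence theorem, due to Tang et al. (2022), must handle local updates, partial participation, and losses and input distributions that change during training. The existing proof does so through a long estimate of the squared bias of the aggregated gradient. In this paper, we show that this estimate is unnecessary. We project a single local gradient onto the gradient of the limiting objective, apply three one-line scalar inequalities, and average over clients last. This gives the full convergence rate with explicit constants. The proof needs no upper bound on the learning rate and no independence between client selection and local training.

## 1. Introduction

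Federated Learning (FL) trains a shared model by averaging updates computed on clients (McMahan et al., 2017). Decoupled Greedy Learning (DGL) cuts a network into modules that learn from their own losses (Belilovsky et al., 2020). Tang et al. (2022) combine the two in FDL, the optimization scheme behind their adversarial training framework FADE. Their main result says that every layer approaches stationarity for its limiting local objective (their Theorem 3.1, stated in full as Theorem A.5).

The difficulty is that a client's gradient differs from the desired one in three ways. It is evaluated at a local iterate, its input comes from modules that are still learning, and the other parameters of its own module are also moving. The original proof first averages these gradients and then bounds the squared norm of the resulting bias. Most of its length goes into taking that squared average apart again.

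In this paper, we keep the usual frame of a descent inequality and a telescoping sum, and we replace the bias analysis. The descent inequality asks only for an inner product, which is linear in the local gradients. It is therefore enough to study one step on one client. Table 1 lists what this removes.

**Table 1.** The two proofs compared.

| Task | Tang et al. (2022) | This paper |
|---|---|---|
| Isolating the errors | Round-dependent surrogate objectives, polarization, and repeated splitting of squared norms | Linearity |
| Local drift and server step | Two separate second-moment calculations | One triangle inequality |
| Changing inputs and losses | A vector estimate using Jensen's inequality and a weighted Cauchy–Schwarz inequality | $ab\le a^2/4+b^2$, once for each |
| Weighted averaging | A closing remark on rescaling the learning rate | Covered by the same proof |

Our contributions are:

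1. We give a short, self-contained proof of the convergence theorem of FDL, including its rate.
2. We cover local learning rates that depend on the selected clients, which the aggregation rule of FDL requires.
3. We spell out a moment bound that the original proof uses implicitly, and we show that it cannot be omitted.

## 2. Preliminary

**Modules and local losses.** There are $N$ clients with weights $q_k>0$ and $\sum_k q_k=1$. Each may cut the network differently. We fix an arbitrary layer with parameters $\omega\in\mathbb R^d$ and omit its index. On client $k$, the module containing this layer has further parameters $\Omega$ and a loss $l_k(z;\omega,\Omega)$, where $z$ is the module's input together with the label. Norms are Euclidean, and gradients of these losses are taken in $\omega$.

**Federated Decoupled Learning (FDL).** Let $S_t$ be the set of clients that train the layer in round $t$. Each client belongs to $S_t$ with probability $p>0$, and we write $Q_t=\sum_{k\in S_t}q_k$.

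A client $k\in S_t$ starts from $\omega_k^{(t,0)}=\omega^{(t)}$. At step $j=0,\dots,\tau-1$, its loss is $l_k^{(t,j)}(z;\omega)=l_k(z;\omega,\Omega_k^{(t,j)})$. It draws $z_k^{(t,j)}$ from its current input density $\pi_k^{(t)}$ and sets

$$
\omega_k^{(t,j+1)}=\omega_k^{(t,j)}-\gamma_tX_k^{(t,j)},\qquad X_k^{(t,j)}=\nabla l_k^{(t,j)}\big(z_k^{(t,j)};\omega_k^{(t,j)}\big). \tag{1}
$$

The server then sets

$$
\omega^{(t+1)}=\omega^{(t)}-\frac{\eta_t}{p}\sum_{k\in S_t}q_k\sum_{j=0}^{\tau-1}X_k^{(t,j)}. \tag{2}
$$

We allow any local rate $0\le\gamma_t\le\eta_t/p$ that is known once the clients are selected. Two choices matter.

- With $\gamma_t=\eta_t$, this is the scheme analyzed in the appendix of Tang et al. (2022).
- With $\gamma_t=\eta_tQ_t/p$, the rescaling that they prescribe, (2) is exactly the FDL average $\sum_{k\in S_t}q_k\omega_k^{(t,\tau)}/Q_t$. The layer is unchanged when $S_t$ is empty.

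**The limiting objective.** Fix limiting densities $\pi_k^*$ and parameters $\Omega_k^*$, and let $l_k^*(z;\omega)=l_k(z;\omega,\Omega_k^*)$. The objective of the layer is

$$
L=\sum_{k=1}^Nq_kL_k,\qquad L_k(\omega)=\int l_k^*(z;\omega)\,\pi_k^*(z)\,dz .
$$

The errors in a client's inputs and in its loss are

$$
\rho_k^{(t)}=\int\big|\pi_k^{(t)}-\pi_k^*\big|\,dz,\qquad e_k^{(t,j)}=\int\nabla l_k^{(t,j)}(z;\omega^{(t)})\,\pi_k^*(z)\,dz-\nabla L_k(\omega^{(t)}).
$$

Their averages are

$$
\rho^{(t)}=\mathbb E\sum_{k=1}^Nq_k\rho_k^{(t)},\qquad \xi^{(t)}=\mathbb E\sum_{k=1}^N\frac{q_k}{\tau}\sum_{j=0}^{\tau-1}\big\|e_k^{(t,j)}\big\|^2. \tag{3}
$$

These are the two gaps of Tang et al. (2022), who treat them as deterministic. The expectations allow them to be random.

## 3. Guarantees for Federated Decoupled Learning

Section 3.1 states the convergence theorem and explains the proof. Section 3.2 discusses its moment assumption. Section 3.3 treats the companion robustness theorem of FADE.

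### 3.1. Convergence

The assumptions concern smoothness, learning rates, second moments, and summability of the two gaps. Appendix A states them and gives the complete proof.

**Theorem 3.1.** *Under Assumptions A.1 and A.3, with constants $\mathcal L,\widetilde{\mathcal L}$ and $G$, we have for every $T\ge 0$*

$$
\sum_{t=0}^T\eta_t\,\mathbb E\|\nabla L(\omega^{(t)})\|^2\le\frac{2L(\omega^{(0)})}{\tau}+\sum_{t=0}^T\eta_t\left(4G\rho^{(t)}+\frac2p\,\xi^{(t)}+\frac{\tau G(\mathcal L+2\widetilde{\mathcal L})}{p}\,\eta_t\right). \tag{4}
$$

*In particular, with all sums over $0\le t\le T$,*

$$
\inf_{t\le T}\mathbb E\|\nabla L(\omega^{(t)})\|^2\le\mathcal O\!\left(\frac{1+\sum\eta_t\rho^{(t)}+\sum\eta_t\xi^{(t)}+\sum\eta_t^2}{\sum\eta_t}\right). \tag{5}
$$

*If Assumptions A.2 and A.4 also hold, this tends to $0$ as $T\to\infty$.*

Bound (5) is the four-term rate of Tang et al. (2022, Theorem A.5).

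Let $g=\nabla L(\omega^{(t)})$. The proof follows one scalar function, $\phi(z)=\langle g,\nabla l_k^{(t,j)}(z;\omega^{(t)})\rangle$. To change the input density, we use

$$
|\phi|\le 2G+\frac{\phi^2}{8G}, \tag{6}
$$

which is a rearrangement of $(|\phi|-4G)^2\ge0$. After integration against $|\pi_k^{(t)}-\pi_k^*|$, the constant costs $2G\rho_k^{(t)}$. The quadratic term costs at most $\|g\|^2/4$, which the descent absorbs. This is why the rate is linear in $\rho^{(t)}$.

### 3.2. The Moment Assumption

Assumption A.3 bounds the second moment of three pairs: the current gradient under the current density, the limiting gradient under the limiting density, and the current gradient under the limiting density.

Tang et al. (2022) display the first two bounds. They use the third in the last line of their estimate $4G\rho^{(t)}+2\xi^{(t)}$, where the squared current gradient is integrated against the sum of both densities. The assumption they cite is uniform over all parameters of a module, and in that form it implies all three bounds (Belilovsky et al., 2020, Assumption 3 and Lemma 3.1). We therefore assume only what the original proof uses.

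**Remark 3.2.** This reading is forced. Appendix B.2 gives an example in which every other hypothesis holds, the third bound fails, and the gradient norm equals $1$ in every round.

### 3.3. Joint Robustness

For completeness, we also treat the robustness theorem of Tang et al. (2022, Theorem 3.2). Its original proof is already short, and Appendix B.1 only replaces their completion of a vector square by a scalar quadratic.

Fix a labeled input $z_0=x$, and let $z_m=f_m(z_{m-1})$ be the output of module $m=1,\dots,M$. In this subsection losses are indexed by modules. Module $m$ has loss $l_m=\tilde l_m\circ f_m$, and the joint loss is $l=l_M\circ f_{M-1}\circ\dots\circ f_1$. A function $F$ is *$(\epsilon,c)$-robust at $u$* if $F(u')-F(u)\le c$ whenever $\|u'-u\|\le\epsilon$.

**Theorem 3.3.** *Suppose each $l_m$ is $(\epsilon_{m-1},c_m)$-robust at $z_{m-1}$. For $m<M$, suppose also that $\tilde l_m$ is differentiable and $\mu_m$-strongly convex, and that*

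$$
\epsilon_m\ge\frac{g_m}{\mu_m}+\sqrt{\frac{2c_m}{\mu_m}+\frac{g_m^2}{\mu_m^2}},\qquad g_m=\|\nabla_{z_m}\tilde l_m(z_m)\|. \tag{7}
$$

*Then $l$ is $(\epsilon_0,c_M)$-robust at $x$.*

## 4. Related Works

**Decoupled learning.** Belilovsky et al. (2020) analyze DGL through the $L^1$ distance between the current and limiting input densities. They treat single SGD steps without federation, and their rate involves the square root of this distance. Like them, we use the bound $\|\nabla L\|\le\sqrt G$ to control an error to first order, but we do so only for the local drift. Han et al. (2021) and Mu and Shen (2023) prove convergence for federated split learning with local losses and a common cut. The closest work is Tang et al. (2022), to whom the model, the gap $\xi^{(t)}$, the rate (5) and Theorem 3.3 are due. We know of no other proof of their convergence theorem.

**Federated learning.** The original proof adapts the polarization and client-drift analysis of Wang et al. (2020). Analyses of partial participation often let unselected clients run fictitious local updates, as in Wang and Ji (2023). Those authors also show that unsuitable aggregation weights change the objective, which explains the rescaling in Section 2. Our argument involves only the steps that are actually executed.

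**Biased stochastic gradients.** Summing a descent inequality is the standard method for nonconvex SGD (Bottou et al., 2018), and absorbing an error by $ab\le a^2/4+b^2$ is equally standard. Ajalloeian and Stich (2020) give a general theory for biased gradients. It takes a bound on the squared bias as a hypothesis, so applying it to FDL would leave the longest part of the original proof to be done. We apply the elementary inequality pointwise in the sample and before any averaging, so that such a bound is never needed.

## 5. Conclusions

We proved the convergence theorem of FDL from three scalar comparisons for a single local step. The argument keeps the original rate and covers both the scheme analyzed by Tang et al. (2022) and their rescaled averaging rule. As in the original theorem, the conclusion concerns the limiting local objective of each layer, and convergence of the layer's inputs and surrounding parameters is a hypothesis.

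## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Belilovsky, E., Eickenberg, M., and Oyallon, E. Decoupled greedy learning of CNNs. In *ICML*, 2020. arXiv:1901.08164.

Bottou, L., Curtis, F. E., and Nocedal, J. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

Han, D.-J., Bhatti, H. I., Lee, J., and Moon, J. Accelerating federated learning with split learning on locally generated losses. In *ICML Workshop on Federated Learning for User Privacy and Data Confidentiality*, 2021.

McMahan, H. B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Mu, Y. and Shen, C. Communication and storage efficient federated split learning. arXiv:2302.05599, 2023.

Tang, M., Zhang, J., DiValentin, L., Ding, A., Hassanzadeh, A., Li, H., and Chen, Y. FADE: Enabling federated adversarial training on heterogeneous resource-constrained edge devices. arXiv:2209.03839, 2022.

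Wang, J., Liu, Q., Liang, H., Joshi, G., and Poor, H. V. Tackling the objective inconsistency problem in heterogeneous federated optimization. In *NeurIPS*, 2020.

Wang, S. and Ji, M. A lightweight method for tackling unknown participation statistics in federated averaging. arXiv:2306.03401, 2023.

## A. Convergence Analysis

### A.1. Preliminary

We use the following conventions, all of which the original proof also uses.

- The quantities $\omega^{(0)}$, $\pi_k^*$, $\Omega_k^*$ and $\eta_t>0$ are deterministic.
- The history before round $t$ determines $\pi_k^{(t)}$. Given that history, each client lies in $S_t$ with probability $p$.
- Given everything that precedes its draw, $z_k^{(t,j)}$ has density $\pi_k^{(t)}$.
- We have $L\ge0$, and $L_k$ may be differentiated under the integral sign.

**Assumption A.1** (Smoothness). The gradient $\nabla L$ is $\mathcal L$-Lipschitz, and every $\nabla l_k^{(t,j)}(z;\cdot)$ is $\widetilde{\mathcal L}$-Lipschitz.

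**Assumption A.2** (Learning rates). $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

**Assumption A.3** (Second moments; see Section 3.2). There is $G>0$ such that, for all $t,j,k$ and $\omega$, each of

$$
\int\|\nabla l_k^{(t,j)}(z;\omega)\|^2\pi_k^{(t)}\,dz,\qquad\int\|\nabla l_k^{*}(z;\omega)\|^2\pi_k^{*}\,dz,\qquad\int\|\nabla l_k^{(t,j)}(z;\omega)\|^2\pi_k^{*}\,dz
$$

is at most $G$.

**Assumption A.4** (Summable gaps). $\sum_t\rho^{(t)}<\infty$ and $\sum_t\xi^{(t)}<\infty$.

### A.2. Proof of Theorem 3.1

*Proof.* Fix a round $t$ and drop it from the notation, using the subscript $kj$ for step $j$ of client $k$. Put

$$
\omega=\omega^{(t)},\qquad\omega^+=\omega^{(t+1)},\qquad g=\nabla L(\omega),\qquad h=\tau\eta/p.
$$

Let $\mathbb E_S$ denote expectation given the history and this round's selection.

Assumption A.3 gives $\|g\|\le\sqrt G$ and $\mathbb E_S\|X_{kj}\|^2\le G$ for $k\in S$. By (1) and (2), the displacements $\omega_{kj}-\omega$ and $\omega^+-\omega$ are linear combinations of these stochastic gradients. Their coefficients are known at selection time and have absolute sums at most $h$ and $hQ$, respectively. Since $\mathbb EQ^2\le\mathbb EQ=p$, the triangle inequality in $L^2$ gives

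$$
\mathbb E_S\|\omega_{kj}-\omega\|\le h\sqrt G,\qquad\mathbb E\|\omega^+-\omega\|^2\le ph^2G. \tag{8}
$$

**One step.** Fix $k\in S$ and $j<\tau$, and let $\phi(z)=\langle g,\nabla l_{kj}(z;\omega)\rangle$. We replace the local iterate, the density and the loss in turn:

$$
\mathbb E_S\langle g,X_{kj}\rangle\ \ge\ \mathbb E_S\!\int\phi\,\pi_k-\widetilde{\mathcal L}Gh, \tag{9}
$$

$$
\int\phi\,\pi_k\ \ge\ \int\phi\,\pi_k^*-2G\rho_k-\tfrac14\|g\|^2, \tag{10}
$$

$$
\int\phi\,\pi_k^*\ \ge\ \langle g,\nabla L_k(\omega)\rangle-\|e_{kj}\|^2-\tfrac14\|g\|^2. \tag{11}
$$

For (9), Assumption A.1 gives $\langle g,X_{kj}\rangle\ge\phi(z_{kj})-\sqrt G\,\widetilde{\mathcal L}\,\|\omega_{kj}-\omega\|$. Take $\mathbb E_S$, using (8) and the fact that $\phi$ is determined before $z_{kj}$ is drawn.

For (10), inequality (6) and Assumption A.3 give

$$
\int|\phi|\,|\pi_k-\pi_k^*|\le2G\rho_k+\frac1{8G}\int\phi^2\,(\pi_k+\pi_k^*)\le2G\rho_k+\tfrac14\|g\|^2 .
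$$

For (11), the left side equals $\langle g,\nabla L_k(\omega)+e_{kj}\rangle$ by definition, and $\|g/2+e_{kj}\|^2\ge0$.

**One round.** Chain (9)–(11), multiply by $\eta q_k/p$, sum over $k\in S$ and $j<\tau$, and take expectations. The quantities $g$, $\nabla L_k(\omega)$ and $\rho_k$ are known before the selection, so in their terms the factor $\mathbf 1_{k\in S}/p$ averages to $1$. In the term $\|e_{kj}\|^2$, we bound this factor by $1/p$. Using (2), (3) and $\sum_kq_k\nabla L_k(\omega)=g$, we get

$$
\mathbb E\langle g,\omega-\omega^+\rangle\ge\eta\tau\left(\tfrac12\mathbb E\|g\|^2-2G\rho-\frac{\xi}{p}-\widetilde{\mathcal L}Gh\right).
$$

On the other hand, smoothness gives $L(\omega^+)\le L(\omega)+\langle g,\omega^+-\omega\rangle+\frac{\mathcal L}{2}\|\omega^+-\omega\|^2$. By (8) and $ph^2=\eta\tau h$,

$$
\mathbb E\langle g,\omega-\omega^+\rangle\le\mathbb EL(\omega)-\mathbb EL(\omega^+)+\tfrac12\eta\tau\mathcal LGh .
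$$

These expectations are finite by (8), because $L$ is $\sqrt G$-Lipschitz.

**All rounds.** Combine the last two displays, multiply by $2/\tau$, and sum over $t\le T$. The losses telescope, and $L\ge0$ gives (4). Dividing by $\sum_{t\le T}\eta_t$ gives (5).

Under Assumptions A.2 and A.4, the sequences $\eta_t$, $\rho^{(t)}$ and $\xi^{(t)}$ tend to $0$. Since $\sum_t\eta_t=\infty$, their $\eta_t$-weighted averages tend to $0$ too, and so does the right side of (5). $\square$

**Remark A.5.** The original proof treats local training as independent of the selection. In that case $\mathbf 1_{k\in S}/p$ also averages to $1$ in the term $\|e_{kj}\|^2$, and the coefficient $2/p$ in (4) improves to $2$.

**Remark A.6.** The limit uses only $\sum_t\eta_t=\infty$ and $\eta_t,\rho^{(t)},\xi^{(t)}\to0$. It therefore also holds if Assumption A.4 is read as almost sure summability of the random quantities inside the expectations in (3). Those quantities are bounded by $2$ and $4G$, so their means tend to $0$ by dominated convergence.

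## B. Proof of Theorem 3.3 and Additional Analysis

### B.1. Proof of Theorem 3.3

*Proof.* Let $\|z_0'-z_0\|\le\epsilon_0$, and put $z_m'=f_m(z_{m-1}')$ and $s_m=\|z_m'-z_m\|$. Suppose that $m<M$ and $s_{m-1}\le\epsilon_{m-1}$. Strong convexity and the robustness of $l_m$ give

$$
\frac{\mu_m}{2}s_m^2-g_ms_m\le\tilde l_m(z_m')-\tilde l_m(z_m)\le c_m .
$$

The right side of (7) is the larger root of $\frac{\mu_m}{2}s^2-g_ms=c_m$, so $s_m\le\epsilon_m$. By induction, $s_{M-1}\le\epsilon_{M-1}$. The robustness of $l_M$ then gives $l(z_0')-l(z_0)\le c_M$. $\square$

### B.2. Case Study: Omitting the Third Moment Bound

Take $N=\tau=p=1$. For $z\in(0,1)$, $\omega\in\mathbb R$ and $\Omega>0$, let

$$
l(z;\omega,\Omega)=\frac{\Omega^2}{2}+\mathbf 1_{z<\Omega}\,\frac{1+\sin(\Omega\omega)}{\Omega^2},\qquad\text{so that}\qquad\nabla l=\mathbf 1_{z<\Omega}\,\frac{\cos(\Omega\omega)}{\Omega}.
$$

Let $\Omega^*=1$ and let $\pi^*$ be uniform on $(0,1)$. Then $L(\omega)=\frac32+\sin\omega>0$. Put

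$$
a_t=\frac1{(t+1)(t+2)},\qquad\gamma_t=\eta_t=\frac{2}{t+3},
$$

and let $\pi^{(t)}$ be uniform on $(a_t,1)$.

Run SGD on both parameters, starting from $(\omega,\Omega)=(0,a_0)$. For $z>\Omega$, the gradient in $(\omega,\Omega)$ is $(0,\Omega)$. Since $(1-\eta_t)a_t=a_{t+1}$, the iterate in round $t$ is $(0,a_t)$. We now check the hypotheses.

1. Assumption A.1 holds with $\mathcal L=\widetilde{\mathcal L}=1$, and Assumption A.2 holds by the choice of $\eta_t$.
2. The first integral in Assumption A.3 is $0$, and the second is at most $1$.
3. We have $\rho^{(t)}=2a_t$ and $\xi^{(t)}=(a_t\cdot a_t^{-1}-1)^2=0$, so Assumption A.4 holds.

Nevertheless, $\nabla L(\omega^{(t)})=1$ for all $t$. The only hypothesis that fails is the third bound in Assumption A.3, whose integral equals $1/a_t$ at $\omega=0$.

The other hypotheses link $\Omega^*$ to the run only through $\xi^{(t)}$. Without the third bound, this gap can vanish because of large gradients on inputs that the client never sees.
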